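# A Short Proof of the Regret Bounds for Black-Box Control

Claude

*Autonomous unpublished manuscript*

## Abstract

A black-box controller must operate an unknown and possibly unstable linear system along one trajectory, against adversarial disturbances and convex costs. For controllable systems, Chen and Hazan gave an efficient algorithm with regret $\tilde O(T^{2/3})$, or $\tilde O(\sqrt T)$ for strongly convex costs, plus a start-up cost $2^{O(\mathcal L\log\mathcal L)}$ in the system size $\mathcal L$. Their proof passes through a semidefinite program and then invokes two separate regret theorems for systems with a known stabilizing controller.

We prove both bounds from first principles in four short lemmas. The algorithm uses impulse inputs, least squares and gradient descent, and the two rates follow from one inequality. The resulting bounds hold deterministically, allow an adaptive adversary, and contain no factor of $\log T$.

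## 1 Introduction

An agent in an unfamiliar environment pays for every experiment it makes. If the environment is unstable and cannot be reset, it must also undo the effects of those experiments using only what it has learned.

Chen and Hazan [6, Theorem 2] showed that this can be done efficiently for linear dynamical systems. They first estimate the system with large controls. They then extract a strongly stable controller from the semidefinite program (SDP) of Cohen et al. [7], and prove that the stabilized system is still controllable. Finally they invoke the main theorem of Hazan, Kakade and Singh [9] for convex costs, and that of Simchowitz [13] for strongly convex costs. Both theorems rest on a second, randomized identification procedure, and the latter also needs an intricate analysis of a Newton-type method.

We keep the idea of large controls and replace the remaining steps. Our proof quotes no result from these papers.

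### 1.1 Statement of results

| Step | Chen and Hazan [6] | This paper |
|---|---|---|
| Coarse model | Estimate each $A^jB$, then solve for $A$ | Least squares (Lemma 2) |
| Stabilization | SDP of [7], transfer of stability and controllability | Geometric series (Lemmas 3, 4) |
| Fine model | Random inputs and concentration, inside [9, 13] | Lemma 2 again |
| Convex costs | Main theorem of [9] | Gradient descent (Lemma 5) |
| Strongly convex costs | Main theorem of [13] | Lemma 5 again |

*Table 1: The two proofs compared.*

In round $t$ the learner sees $x_t\in\mathbb R^{d_x}$ and plays $u_t\in\mathbb R^{d_u}$. It is then shown a convex cost $c_t$ and pays $c_t(z_t)$, where $z_t=(x_t,u_t)$. The next state is
$$x_{t+1}=Ax_t+Bu_t+w_t=\Theta z_t+w_t,\qquad \Theta=[A\ \ B].$$
Neither $\Theta$ nor $w_t$ is revealed. Let $z^\pi$ be the trajectory of a policy $\pi$ under the same disturbances. The regret against a class $\Pi$ is
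$$\mathrm{Regret}_T=\sum_{t=1}^Tc_t(z_t)-\inf_{\pi\in\Pi}\sum_{t=1}^Tc_t(z^\pi_t).$$

Under the assumptions of [6], and against a class containing their comparators, Theorem 1 gives an efficient algorithm with the following guarantees. The parameters $\mathcal L,\kappa^*,\tilde\kappa$ are those of [6], recalled in Section 2.1.

1. For convex costs, $\mathrm{Regret}_T\le 2^{O(\mathcal L\log\mathcal L)}+\mathrm{poly}(\mathcal L,\kappa^*)\,T^{2/3}$.
2. For $\alpha$-strongly convex costs, $\mathrm{Regret}_T\le 2^{O(\mathcal L\log\mathcal L)}+\mathrm{poly}(\mathcal L,\tilde\kappa,\alpha^{-1})\sqrt T$.

Three observations shorten the proof.

- **Impulses suffice for fine identification.** An impulse of size $1/\varepsilon$ gives accuracy $\varepsilon$ at a cost of order $\varepsilon^{-2}$. Random exploration pays the same price, so it can be dropped.
- **No feedback matrix is needed.** We work with closed-loop responses of the estimated model. Any sequence of suitably bounded responses stabilizes the true system, so one controller serves for both recovery and learning.
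- **Model error multiplies the distance to the comparator.** In total it costs order $\varepsilon\sum_t\|z_t-z^\pi_t\|$. This is always $O(\varepsilon T)$, and strong convexity absorbs all but $O(\varepsilon^2T/\alpha)$ of it.

Our algorithm differs from that of [6]. In particular, it briefly uses controls that grow like $T^{1/3}$ or $T^{1/4}$, whose cost is included in the bounds. The lower bound of [6] is a separate theorem, which we do not revisit.

### 1.2 Related work

**Nonstochastic control.** Agarwal et al. [2] controlled known systems by online gradient descent [18], handling memory through the slow movement of the iterates as in [3]. We use the same argument. Treating the observed trajectory as an exact trajectory of the estimated model comes from [9].

Simchowitz, Singh and Hazan [14] showed, for semi-stochastic noise, that strong convexity makes regret quadratic in the model error. Simchowitz [13] extended this to adversarial noise. The idea of adjusting the comparator and absorbing the error in a negative quadratic term is theirs. Lemma 5 is a short version of it for fully observed systems, using a first-order method. Weighted norms for online control appear in [11], and Xu [16] learns over closed-loop responses of a known system.

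**System level synthesis.** Closed-loop responses and their implementation through internal disturbance estimates are due to Wang, Matni and Doyle [15]; see also [4]. The series inversion in Lemma 3 is the robustness formula of that theory [12], applied to estimated models in [8]. Stability under time-varying responses, the subject of Lemma 4, was studied by Ho and Doyle [10] and by Yu, Ho and Wierman [17].

**Identification and stabilization.** Regret bounds without an initial stabilizing controller go back to [1], for stochastic noise and with an inefficient algorithm. Our pattern of growing impulses separated by $k$ idle rounds is taken from [6]. Chen et al. [5] scale such impulses to the observed state to bound the $\ell_2$-gain of fully actuated systems. The method of [17] stabilizes without identification. Neither of these two papers proves the regret bounds above.

## 2 Setting and Background

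We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. Let $C_k=[B\ \ AB\ \cdots\ A^{k-1}B]$.

**Assumption 1.** For known $k$ and $\beta,\kappa\ge1$, we have $\|A\|,\|B\|\le\beta$ and $C_kC_k^\top\succeq I/\kappa$.

**Assumption 2.** $\|w_t\|\le1$ for all $t\ge0$, where $w_0:=x_1$.

**Assumption 3.** Each $c_t$ is convex, and its subgradients at $z$ have norm at most $G\max\{1,\|z\|\}$.

These follow from the hypotheses of [6], where $\|x_1\|\le1$ is required by Algorithm 2. To treat both cost classes together, we let the costs be $\alpha$-strongly convex with $\alpha\ge0$. Thus, for $g_t\in\partial c_t(z_t)$ and every $z$,
$$c_t(z_t)-c_t(z)\le\langle g_t,z_t-z\rangle-\tfrac\alpha2\|z_t-z\|^2. \tag{1}$$

### 2.1 Notations

The system size is $\mathcal L=kd_u+d_x+G+\beta+\kappa$. The parameters set in Algorithm 1 of [6] evaluate to
$$\tilde\kappa=\sqrt{8d_x}\,(3d_x\kappa^2k^2\beta^{6k})^{3/2},\qquad\tilde\gamma^{-1}=4\tilde\kappa^2,\qquad\kappa^*=4\tilde\kappa^2k^2\beta^{2k}\kappa .$$
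We use only that each lies between $\beta^k$ and $\mathrm{poly}(\mathcal L,\beta^k)$.

Our comparator class has one parameter $R\ge2$. Throughout,
$$\rho=1-1/R,\qquad b=16R^2,\qquad H=\lceil R\ln(16\beta RT)\rceil,$$
$$n=(k+1)d_u,\qquad\lambda=2(k+1)\beta^k\sqrt{n\kappa},\qquad\mu=2\beta^{k+1}\lambda .$$
These choices give
$$2R\sum_{i\ge0}\rho^i=\frac b8,\qquad \rho^H\le\frac1{16\beta RT}. \tag{2}$$

### 2.2 Disturbance-action controllers and their responses

Identify a sequence $(F_i)_{i\ge0}$ with the formal power series $F=\sum_iF_iq^i$. The norm $|F|=\sum_i\rho^{-i}\|F_i\|_F$ satisfies $|FF'|\le|F|\,|F'|$. Let $P=[I\ \ 0]$, so that $Pz_t=x_t$.

**Definition 1 (Response).** A *response* of $\Theta$ is a sequence $\Phi$ of $(d_x+d_u)\times d_x$ matrices with $P\Phi_0=I$ and $P\Phi_{i+1}=\Theta\Phi_i$ for all $i$. Equivalently, $(P-q\Theta)\Phi=I$. It describes the linear policy whose trajectory is
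$$z_t^*=\sum_{i=0}^{t-1}\Phi_iw_{t-1-i},\qquad\text{that is,}\quad z^*=q\Phi w .$$
The class $\Pi_R$ consists of these policies with $|\Phi|\le R$. Their trajectories satisfy $\|z^*_t\|\le R$.

The classes $\Pi_R$ increase with $R$. We check that some $R=\mathrm{poly}(\mathcal L,\beta^k)$ is large enough.

**The comparators of [6] belong to $\Pi_R$.** They are the disturbance-action controllers $u_t=Kx_t+\sum_{i\ge0}M_iw_{t-1-i}$ with $K$ strongly stable and $M$ bounded (see Section 2.2 and Algorithm 4 there). They satisfy
$$\|K\|\le\kappa_0,\qquad\|(A+BK)^i\|\le\kappa_0(1-\gamma)^i,\qquad\|M_i\|\le\kappa_0^4(1-\gamma)^i,$$
with $\kappa_0,\gamma^{-1}\le\mathrm{poly}(\mathcal L,\beta^k)$. The response has state block $X=(I-q(A+BK))^{-1}(I+qBM)$ and control block $KX+M$. For every $R\ge2/\gamma$ we have $\sum_i\rho^{-i}(1-\gamma)^i\le2/\gamma$. Hence $|\Phi|\le\mathrm{poly}(d_x,\beta,\kappa_0,\gamma^{-1})$ uniformly in such $R$, as required.

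The same geometric sum covers linear dynamic controllers with geometrically decaying responses. If one prefers that $M$ not act on $w_0$, the comparator's trajectory moves by at most $2R$ in total, and its cost by $O(GR^2)$.

**The class is nonempty.** Take control blocks $(U_{k-1};\dots;U_0)=-C_k^\top(C_kC_k^\top)^{-1}A^k$, and $U_i=0$ for $i\ge k$. The resulting response vanishes from index $k$ on, and its terms have norm $\mathrm{poly}(\mathcal L,\beta^k)$. Their weights $\rho^{-i}$ are at most $4$ once $R\ge k$.

### 2.3 Control from a model

**Definition 2 (Plan).** Given a model $\hat\Theta$, the set $\mathcal S(\hat\Theta)$ of *plans* consists of all $\Psi=(\Psi_0,\dots,\Psi_H)$ with
$$P\Psi_0=I,\qquad P\Psi_{i+1}=\hat\Theta\Psi_i\quad(i<H),\qquad\|\Psi\|_\rho:=\Big(\sum_{i=0}^H\rho^{-2i}\|\Psi_i\|_F^2\Big)^{1/2}\le2R .$$
This set is convex, and every plan has $\|\Psi_i\|\le2R\rho^i$.

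A *run* of plans $\Psi^\tau,\Psi^{\tau+1},\dots$ from round $\tau$ assigns the unexplained part $v_t$ of each state to the current plan. Set $v_t=0$ for $t<\tau$. In round $t\ge\tau$, compute
$$v_t=x_t-P\sum_{i=1}^H\Psi_i^{t-i}v_{t-i},\qquad\text{and choose }u_t\text{ so that}\qquad z_t=\sum_{i=0}^H\Psi^{t-i}_iv_{t-i}. \tag{3}$$
This is possible because $P\Psi^t_0=I$ makes the state block of the last sum equal to $x_t$.

## 3 Algorithm and main theorem

The algorithm has three subroutines.

- **Probe$(i,\varepsilon)$.** At the current state $x$, let $s=\lambda\max\{\|x\|,1/\varepsilon\}$. Play $se_i$, where $e_i$ is the $i$-th basis vector, and then play $0$ for $k$ rounds. Record $(z_t/s,\ x_{t+1}/s)$ in each of these $k+1$ rounds.
- **Fit.** Arrange the $n$ pairs from the last $d_u$ probes as the columns of matrices $Z$ and $Y$ respectively. Return $YZ^\top(ZZ^\top)^{-1}$.
- **Settle$(\hat\Theta)$.** Start a new run that always uses the least-norm plan in $\mathcal S(\hat\Theta)$. Stop as soon as the observed state has norm at most $b$.

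> **Algorithm 1.** Input: $T,k,\kappa,\beta,R$ and an accuracy $0<\varepsilon\le1/b$.
>
> **Phase 1: Coarse identification.** Call Probe$(i,1/b)$ for $i=1,\dots,d_u$. Let $\hat\Theta_0$ be the output of Fit.
>
> **Phase 2: Fine identification.** Call Settle$(\hat\Theta_0)$. For $i=1,\dots,d_u$, call Probe$(i,\varepsilon)$ and then Settle$(\hat\Theta_0)$. Let $\hat\Theta$ be the output of Fit.
>
> **Phase 3: Gradient descent.** Start a new run with any plan in $\mathcal S(\hat\Theta)$. After round $t$, take $g_t\in\partial c_t(z_t)$ and set
> $$\Psi^{t+1}=\mathrm{Proj}\big(\Psi^t-D^t/\sqrt T\big),\qquad D^t_i=\rho^{2i}g_tv_{t-i}^\top,$$
> where Proj is the projection onto $\mathcal S(\hat\Theta)$ in $\|\cdot\|_\rho$.
>
> Halt after round $T$, whatever the phase.

**Theorem 1.** Suppose Assumptions 1–3 hold and $\Pi_R$ is nonempty. For every realized sequence of costs and disturbances, the regret of Algorithm 1 against $\Pi_R$ is at most the sum of:

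1. $\mathrm{poly}(R)\,2^{O(\mathcal L\log\mathcal L)}$, from Phase 1 and the first call to Settle;
2. $\mathrm{poly}(\mathcal L,\beta^k,R)\,\varepsilon^{-2}$, from the rest of Phase 2;
3. $\mathrm{poly}(\mathcal L,R)\big(\sqrt T+\min\{\varepsilon T,\ \varepsilon^2T/\alpha\}\big)$, from Phase 3, where $1/0=\infty$.

In particular, take $R=\mathrm{poly}(\mathcal L,\beta^k)$ as in Section 2.2. Then $\varepsilon=T^{-1/3}/b$ gives
$$\mathrm{Regret}_T\le2^{O(\mathcal L\log\mathcal L)}+\mathrm{poly}(\mathcal L,\kappa^*)\,T^{2/3},$$
and for $\alpha>0$ the choice $\varepsilon=T^{-1/4}/b$ gives
$$\mathrm{Regret}_T\le2^{O(\mathcal L\log\mathcal L)}+\mathrm{poly}(\mathcal L,\tilde\kappa,\alpha^{-1})\sqrt T .$$
Each round needs at most one subgradient and $\mathrm{poly}(\mathcal L,\min\{H,T\})$ arithmetic operations.

## 4 Analysis Outline

This section explains the role of each lemma. The appendices contain the statements and complete proofs.

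### 4.1 Black-box system identification

The impulse in a probe dominates both the initial state and the noise. The columns of $Z$ are therefore close to the vectors $(0,e_i)$ and $(A^jBe_i,0)$, which are well conditioned by Assumption 1. Least squares then has error at most $\varepsilon$, wherever the probes start (Lemma 2).

Each probe multiplies the scale of the state by at most $\mu=\mathcal L^{O(k)}$. In Phase 1 these factors compound to $\mu^{d_u}$, which is the source of the start-up cost.

### 4.2 Stabilizing the system

Every comparator can be rewritten as a plan for the model (Lemma 3). In particular, plans exist. A run amplifies $v$ by at most $b/8$, while the model error feeds $z$ back into $v$ with gain at most $1/b$. Every run is therefore stable (Lemma 4).

Settling between the probes of Phase 2 stops the factors $\mu$ from compounding. This keeps the start-up cost additive.

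### 4.3 Nonstochastic control

Let $\Delta=\Theta-\hat\Theta$. From the model's point of view, the learner faces disturbances $w_t+\Delta z_t$ and the comparator faces $w_t+\Delta z^*_t$. Their difference is $\Delta(z_t-z_t^*)$. With $r_t=\|z_t-z^*_t\|$, the usual gradient descent analysis then bounds the regret by
$$O(\sqrt T)+\sum_t\Big(O(\varepsilon)\,r_t-\frac\alpha2r_t^2\Big).$$
This is Lemma 5. Each summand is both $O(\varepsilon)$ and $O(\varepsilon^2/\alpha)$. Balancing against the cost $\varepsilon^{-2}$ of Phase 2 gives the two rates.

## 5 Conclusion

Both regret bounds for black-box control follow from one identification lemma, applied twice, and one analysis of gradient descent. Apart from ensuring that comparators exist, controllability is used only to bound the least singular value of $Z$. It would be interesting to find an equally short proof for systems that are merely stabilizable.

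## A Proofs for Section 4.1

**Lemma 2.** Let $0<\varepsilon\le1$.

(a) If Probe$(i,\varepsilon)$ starts at $x$, then its vectors $z_t$ and its final state have norm at most $\mu\max\{\|x\|,1/\varepsilon\}$.

(b) After one call to Probe$(i,\varepsilon)$ for each $i\le d_u$, from arbitrary states, Fit returns $\hat\Theta$ with $\|\hat\Theta-\Theta\|\le\varepsilon$.

*Proof.* Suppose a probe starts in round $\tau$. Both $x_\tau$ and the disturbances have norm at most $s/\lambda$. Unrolling the dynamics gives, for $1\le j\le k+1$,
$$\|x_{\tau+j}-sA^{j-1}Be_i\|=\Big\|A^jx_\tau+\sum_{l=0}^{j-1}A^lw_{\tau+j-1-l}\Big\|\le(j+1)\beta^js/\lambda. \tag{4}$$
Since $\lambda\ge k+2$, these states have norm at most $2\beta^{k+1}s$. Also $\|z_\tau\|\le2s$. This proves (a).

Let $Z_0$ have columns $(0,e_i),(Be_i,0),\dots,(A^{k-1}Be_i,0)$ for $i=1,\dots,d_u$. Then
$$Z_0Z_0^\top=\mathrm{diag}(C_kC_k^\top,I)\succeq I/\kappa .$$
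By (4) and $\|x_\tau\|\le s/\lambda$, corresponding columns of $Z$ and $Z_0$ differ by at most $(k+1)\beta^k/\lambda=1/(2\sqrt{n\kappa})$. Hence $\|Z-Z_0\|\le1/(2\sqrt\kappa)$, and $Z$ has full row rank with least singular value at least $1/(2\sqrt\kappa)$.

The columns of $Y-\Theta Z$ are the vectors $w_t/s$, each of norm at most $\varepsilon/\lambda$. Therefore
$$\|\hat\Theta-\Theta\|=\|(Y-\Theta Z)Z^\top(ZZ^\top)^{-1}\|\le\frac{\sqrt n\,\varepsilon}{\lambda}\cdot2\sqrt\kappa\le\varepsilon.\qquad\square$$

## B Proofs for Section 4.2

In this appendix $\hat\Theta$ is any model whose error $\Delta=\Theta-\hat\Theta$ satisfies $\|\Delta\|\le1/b$.

**Lemma 3.** Let $z^*$ be the trajectory of a policy in $\Pi_R$. Put $v^*_{t+1}=w_t+\Delta z^*_t$ for $t\ge0$, and $v^*_t=0$ for $t\le0$. There is a plan $\Psi^*\in\mathcal S(\hat\Theta)$ such that
$$\Big\|z^*_t-\sum_{i=0}^H\Psi^*_iv^*_{t-i}\Big\|\le\frac1T\qquad(1\le t\le T).$$

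*Proof.* Let $\Phi$ be the policy's response, and set $N=(P-q\hat\Theta)\Phi=I+q\Delta\Phi$. Since $|q\Delta\Phi|\le2R/b\le1/2$, the series
$$\hat\Phi=\Phi N^{-1}=\sum_{j\ge0}\Phi(-q\Delta\Phi)^j$$
has $|\hat\Phi|\le2R$. It also satisfies $(P-q\hat\Theta)\hat\Phi=I$. Thus $\Psi^*=(\hat\Phi_0,\dots,\hat\Phi_H)$ is a plan, because $\|\Psi^*\|_\rho\le|\hat\Phi|$.

Next, $v^*=qw+q\Delta z^*=qNw$, so $\hat\Phi v^*=q\Phi w=z^*$. As $\|v^*_t\|\le1+R/b\le2$, dropping the terms with $i>H$ changes $z^*_t$ by at most $4R\rho^H\le1/T$. $\square$

**Lemma 4.** Consider any run of plans in $\mathcal S(\hat\Theta)$ from round $\tau$. Then $v_\tau=x_\tau$, and for $t\ge\tau$,
$$v_{t+1}=w_t+\Delta z_t+\xi_t,\qquad\text{where }\ \|\xi_t\|\le\frac{\|v_{t-H}\|}{4T}. \tag{5}$$
Moreover:

(a) If $\|x_t\|>b$ for all $\tau\le t\le\tau'$, then $\sum_{t=\tau}^{\tau'}\|z_t\|\le b\|x_\tau\|$.

(b) If $\|x_\tau\|\le b$, then $\|v_t\|\le b$ and $\|z_t\|\le b^2/8$ throughout the run.

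*Proof.* By (3) and $P\Psi_{i+1}=\hat\Theta\Psi_i$,
$$v_{t+1}=x_{t+1}-\hat\Theta\sum_{i=0}^{H-1}\Psi^{t-i}_iv_{t-i}=x_{t+1}-\hat\Theta z_t+\xi_t,\qquad \xi_t=\hat\Theta\Psi_H^{t-H}v_{t-H}.$$
Now (5) follows from $\|\hat\Theta\|\le2\beta$, $\|\Psi_H\|\le2R\rho^H$ and (2). From (3) we also have
$$\|z_t\|\le2R\sum_{i=0}^H\rho^i\|v_{t-i}\|. \tag{6}$$

(a) Let $S_z$ and $S_v$ be the sums of $\|z_t\|$ and $\|v_t\|$ over $\tau\le t\le\tau'$. By (6) and (2), $S_z\le bS_v/8$. In these rounds $\|w_t\|\le1\le\|z_t\|/b$, so (5) gives
$$S_v\le\|x_\tau\|+2S_z/b+S_v/4\le\|x_\tau\|+S_v/2 .$$
Hence $S_v\le2\|x_\tau\|$ and $S_z\le b\|x_\tau\|$.

(b) Suppose $\|v_j\|\le b$ for all $j\le t$, as holds for $t=\tau$. Then $\|z_t\|\le b^2/8$ by (6), and $\|v_{t+1}\|\le1+b/8+b/4\le b$ by (5). The claim follows by induction. $\square$

## C Proofs for Section 4.3

**Lemma 5.** Suppose Phase 3 starts in round $\tau$, with $\|x_\tau\|\le b$ and $\|\Theta-\hat\Theta\|\le\varepsilon\le1/b$. Let $z^*$ be the trajectory of a policy in $\Pi_R$, and put $r_t=\|z_t-z^*_t\|$. Then $r_t\le b^2$ for $t\ge\tau$, and
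$$\sum_{t=\tau}^T\big(c_t(z_t)-c_t(z^*_t)\big)\le\mathrm{poly}(\mathcal L,R)\sqrt T+\sum_{t=\tau}^T\Big(Gb^3\varepsilon\,r_t-\frac\alpha2r_t^2\Big).$$

*Proof.* Lemma 4(b) gives $\|v_t\|\le b$, $\|g_t\|\le Gb^2$ and $r_t\le b^2/8+R\le b^2$. Write $y_t(\Psi)=\sum_{i=0}^H\Psi_iv_{t-i}$, and take $\Psi^*$ and $v^*$ from Lemma 3. By (1), it suffices to bound the sum over $\tau\le t\le T$ of
$$\langle g_t,z_t-z_t^*\rangle=\underbrace{\langle g_t,y_t(\Psi^t)-y_t(\Psi^*)\rangle}_{\text{learning}}+\underbrace{\langle g_t,z_t-y_t(\Psi^t)\rangle}_{\text{movement}}+\underbrace{\langle g_t,y_t(\Psi^*)-z^*_t\rangle}_{\text{model error}} .$$

*Learning.* In the inner product of $\|\cdot\|_\rho$ we have $\langle g_t,y_t(\Psi)\rangle=\langle D^t,\Psi\rangle_\rho$. Also $\|D^t\|_\rho\le Gb^3\sqrt R=:\Lambda$. Projection is nonexpansive, so
$$\|\Psi^{t+1}-\Psi^*\|_\rho^2\le\|\Psi^t-\Psi^*\|_\rho^2-\frac2{\sqrt T}\langle D^t,\Psi^t-\Psi^*\rangle_\rho+\frac{\Lambda^2}T .$$
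Telescoping, with $\|\Psi^\tau-\Psi^*\|_\rho^2\le(4R)^2=b$, bounds the sum of the learning terms by $(b+\Lambda^2)\sqrt T/2$.

*Movement.* Each update moves the plan by at most $\Lambda/\sqrt T$. Hence $\|\Psi^{t-i}_i-\Psi^t_i\|\le i\rho^i\Lambda/\sqrt T$ whenever $t-i\ge\tau$. By (3) and $\sum_ii\rho^i\le R^2$,
$$\|z_t-y_t(\Psi^t)\|\le bR^2\Lambda/\sqrt T .$$
The movement terms thus sum to at most $Gb^3R^2\Lambda\sqrt T$.

*Model error.* For $t\le\tau+H$ we use $\|y_t(\Psi^*)-z^*_t\|\le b^2/8+R\le b^2$. For later rounds, note that by (5) the disturbance cancels in
$$v_{j+1}-v^*_{j+1}=\Delta(z_j-z^*_j)+\xi_j\qquad(j\ge\tau).$$
So for $t>\tau+H$, Lemma 3 gives
$$\|y_t(\Psi^*)-z^*_t\|\le\frac1T+2R\sum_{i=0}^H\rho^i\Big(\varepsilon r_{t-i-1}+\frac b{4T}\Big).$$
Summing over all rounds and using (2),
$$\sum_{t=\tau}^T\|y_t(\Psi^*)-z^*_t\|\le(H+2)b^2+b\varepsilon\sum_{t=\tau}^Tr_t .$$
Multiply by the gradient bound $Gb^2$ and add the other two estimates. Since $H\le\mathrm{poly}(\mathcal L,R)\sqrt T$, the lemma follows. $\square$

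## D Proof of Theorem 1

By Lemma 2(b), $\hat\Theta_0$ has error at most $1/b$ and $\hat\Theta$ has error at most $\varepsilon$. By Lemma 3 both models have plans, so the algorithm is well defined. Fix a policy in $\Pi_R$ with trajectory $z^*$. The estimates below remain valid if the horizon cuts a phase short.

Put $m_t=\max\{1,\|z_t\|\}$. By (1) and Assumption 3,
$$c_t(z_t)-c_t(z^*_t)\le Gm_t(m_t+R)\le2GRm_t^2 .$$
Any set of rounds therefore contributes at most $2GR(\sum m_t)^2$ to the regret. By Lemma 4(a), a call to Settle from state $x$ has $\sum m_t\le b\|x\|$.

*Phase 1 and the first Settle.* By Lemma 2(a) and induction, the $i$-th probe stays within norm $b\mu^i$. These rounds thus have $\sum m_t\le(n+b)b\mu^{d_u}$. Since $\mu^{d_u}\le\mathcal L^{O(kd_u)}\le2^{O(\mathcal L\log\mathcal L)}$, item 1 follows.

*The rest of Phase 2.* Each probe starts at a state of norm at most $b\le1/\varepsilon$, so it stays within norm $\mu/\varepsilon$. Including the calls to Settle, $\sum m_t\le(n+d_ub)\mu/\varepsilon$. Since $\mu=\mathrm{poly}(\mathcal L,\beta^k)$, item 2 follows.

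*Phase 3.* This phase follows a call to Settle, so Lemma 5 applies. Each summand $Gb^3\varepsilon r_t-\alpha r_t^2/2$ is at most $Gb^5\varepsilon$, because $r_t\le b^2$. For $\alpha>0$ it is also at most $G^2b^6\varepsilon^2/(2\alpha)$, by maximizing over $r_t$. This gives item 3.

The two displayed regret bounds follow by substituting for $\varepsilon$, since $\beta^k\le\tilde\kappa\le\kappa^*$ and $\mathrm{poly}(\mathcal L,\beta^k)\le2^{O(\mathcal L\log\mathcal L)}$.

*Running time.* In the norm $\|\cdot\|_\rho$, the set $\mathcal S(\hat\Theta)$ is a ball within an affine subspace, centered at the least-norm point of that subspace. To project onto it, project onto the subspace by solving a linear system, then shrink toward the center if necessary. Every round therefore takes $\mathrm{poly}(\mathcal L,H)$ arithmetic operations, counting square roots. If $H>T$, we may use $H=T$ instead, since the truncation errors in Lemmas 3 and 4 are then zero. $\square$
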